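# A One-Inequality Proof That Differential Privacy Implies Unbiased Reconstruction Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Reconstruction Robustness (U-ReRo) limits how much more often an attack reconstructs a training record than a fresh record from the same prior. Guerra-Balboa, Sauer, and Strufe proved that under $\varepsilon$-Differential Privacy (DP) this advantage is at most $\min\{\kappa(e^\varepsilon-1),(e^\varepsilon-1)/(e^\varepsilon+1)\}$, where $\kappa$ is the best success probability of a blind guess.

This paper proves the full theorem with one application of the definition of DP and no auxiliary results. We score a single guess against both records and cancel the outcomes in which it matches both. The two terms of the minimum then come from two ways of writing one inequality. The same inequality yields their bounds for perfect reconstruction, one of them with an additive term removed.

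**CCS Concepts:** Security and privacy; Mathematics of computing → Probability and statistics.

**Keywords:** Differential Privacy, Reconstruction Attacks, Adversarial Bound, Symmetrization

## 1 Introduction

A model trained on personal data can reveal both population statistics and individual records. DP [3] permits the first kind of disclosure and restricts the second through a privacy budget $\varepsilon$. To choose this budget, one needs to know what it implies for concrete attacks.

Balle et al. [1] addressed this need by bounding the probability of a successful reconstruction. An attack can, however, succeed by using population statistics alone. Guerra-Balboa, Sauer, and Strufe [5] therefore introduced U-ReRo, which subtracts the attack's success probability on an independent record. Their main result [5, Theorem 7.2] bounds the difference for every prior, error function, error threshold, and attack.

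Their proof compares the two success probabilities, then compares the two failure probabilities, and combines the results. We instead consider the probability $p$ that the guess matches *only* the training record and the probability $q$ that it matches *only* the independent record. The advantage is $p-q$, and exchanging the two records gives $p\le e^\varepsilon q$. No other consequence of privacy is needed.

This paper contributes:

- A proof of [5, Theorem 7.2] from this one inequality, with the same constants and for arbitrary data and output spaces (Section 4).
- Short derivations from the same inequality of [5, Theorem 7.3], in a stronger form, of [5, Proposition 5.1], and of the pure-DP bound of [1] (Section 5).

The body states the results and explains the idea. Appendix A contains the complete proofs, which rely only on the definitions in Section 3.

## 2 Related Work

The closest work is [5], to which the metric and the main theorem are due. Its proof has three ingredients: the reconstruction bound of Balle et al. [1], a lemma applying DP to an event and to its complement, and a numerical lemma merging the two inequalities. The bounds for perfect reconstruction require a further summation over candidate records.

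Using an event together with its complement is standard in the hypothesis-testing view of DP [7]. The resulting constant $(e^\varepsilon-1)/(e^\varepsilon+1)$ also bounds the membership advantage [6]. Kulynych et al. [10] pass from DP to total variation stability, and from there to generalization. Applied to a single record, this gives the second term of the theorem, while the first needs a separate argument. Kulynych et al. [9] obtain reconstruction and generalization bounds from trade-off functions and Jensen's inequality, and Kulynych and Asoodeh [8] recover such bounds through integral probability boundaries. These works cover privacy notions beyond pure DP, which we do not treat.

Guerra-Balboa et al. [4] continue [5] with a metric called reconstruction advantage and give tight bounds for it. As we recall it, one of their bounds multiplies the mechanism's total variation by the probability that two independent records differ. We therefore claim no novelty for that factor in Section 5. The full text of [4] was not available to us, so the comparison in Section 6 does not cover its proofs.

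Both devices in our proof are classical. Exchanging a training record with an independent copy is a standard step in stability arguments [2], and a related pairing underlies conditional mutual information [12]. Keeping only the pairs whose outcomes disagree is the idea of McNemar's test [11]. Our contribution is to combine them so that one privacy inequality proves the whole theorem. We know of no earlier proof of it in this form.

## 3 Background

This section fixes the definitions, using the notation of [5].

### 3.1 Differential Privacy

Let $\mathcal Z$ be the domain of records and $\Theta$ the space of outputs.

*Definition 3.1 ($\varepsilon$-DP [3]).* Let $\varepsilon\ge0$. A randomized mechanism $\mathcal M\colon\mathcal Z^n\to\Theta$ is $\varepsilon$-DP if
$$\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]$$
whenever $S\subseteq\Theta$ is measurable and $D,D'$ differ in at most one record.

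For $D_-\in\mathcal Z^{n-1}$, we write $D_z$ for $D_-$ completed by the record $z$. Definition 3.1 applies to every pair $D_z,D_{z'}$.

### 3.2 Data Reconstruction Attacks

Fix a prior $\pi$ on $\mathcal Z$, an error function $l\colon\mathcal Z\times\mathcal Z\to\mathbb R_{\ge0}$, and a threshold $\eta\ge0$. An attack is a map $A\colon\Theta\to\mathcal Z$. We say that an output $\theta$ *hits* $z$ if $l(z,A(\theta))\le\eta$, and that it *misses* $z$ otherwise. As usual, $\mathcal M$ is a Markov kernel and $l$ and $A$ are measurable. The baseline is
$$\kappa_\eta=\sup_{\hat z\in\mathcal Z}\ \Pr_{Z\sim\pi}[l(Z,\hat z)\le\eta].$$

*Definition 3.2 (ReRo [1] and U-ReRo [5]).* Given $D_-$ and $A$, let
$$a=\Pr_{\substack{Z\sim\pi\\ \theta\sim\mathcal M(D_Z)}}[\theta\text{ hits }Z],
\qquad
b=\mathbb E_{Z\sim\pi}\Pr_{\substack{Z'\sim\pi\\ \theta\sim\mathcal M(D_Z)}}[\theta\text{ hits }Z'],$$
where $Z'$ is independent of $(Z,\theta)$. The mechanism is $(\eta,\gamma)$-*ReRo* if $a\le\gamma$ for all $D_-$ and $A$. It is $(\eta,\gamma)$-*U-ReRo* if $a-b\le\gamma$ for all $D_-$ and $A$.

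Both guarantees extend to randomized attacks by fixing the attack's coins and averaging.

## 4 Unbiased Reconstruction Robustness under DP

This section presents the main theorem of [5] and the idea of the new proof.

**Theorem 4.1 ($\varepsilon$-DP Implies $(\eta,\gamma)$-U-ReRo [5, Theorem 7.2]).** *For every $\pi$, $l$, and $\eta\ge0$, an $\varepsilon$-DP mechanism is $(\eta,\gamma)$-U-ReRo with*
$$\gamma=\min\Big\{\kappa_\eta(e^\varepsilon-1),\ \frac{e^\varepsilon-1}{e^\varepsilon+1}\Big\}.$$

Draw two independent records $Z,Z'$, train on $Z$, and score the guess against both. Table 1 shows the four outcomes.

| | hits $Z'$ | misses $Z'$ |
|---|---|---|
| **hits $Z$** | counted in both $a$ and $b$ | probability $p$ |
| **misses $Z$** | probability $q$ | counted in neither |

**Table 1: Only two outcomes affect the advantage, so $a-b=p-q$.**

Training on $Z'$ in place of $Z$ turns $p$ into $q$, so DP gives $p\le e^\varepsilon q$. This one inequality can be written in either of the forms
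$$p-q\le(e^\varepsilon-1)\,q,\qquad p-q\le\frac{e^\varepsilon-1}{e^\varepsilon+1}\,(p+q).$$
The theorem follows from $q\le\kappa_\eta$ and $p+q\le1$, neither of which involves privacy.

## 5 Bounds for Perfect Reconstruction and ReRo

This section derives the remaining general DP bounds of [5]. Following that paper, *perfect reconstruction* means that $\eta=0$ and that $l(z,z')=0$ exactly when $z=z'$.

A guess can hit one record and miss the other only if the records differ. On a finite domain, we replace $p+q\le1$ by $p+q\le\Pr[Z\ne Z']$ and obtain the following.

**Corollary 5.1 (U-ReRo against Perfect Reconstruction).** *Let $|\mathcal Z|=m<\infty$. For perfect reconstruction under any prior, an $\varepsilon$-DP mechanism is $(0,\gamma)$-U-ReRo with*
$$\gamma=\min\Big\{\kappa_0(e^\varepsilon-1),\ \kappa_0(m-1)\frac{e^\varepsilon-1}{e^\varepsilon+1}\Big\}.$$

This implies the U-ReRo bound of [5, Theorem 7.3], whose second term is larger by $\max_z\pi(z)-\min_z\pi(z)$. Adding the baseline back gives the two ReRo bounds.

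**Corollary 5.2 ($\varepsilon$-DP Implies ReRo [1], [5, Proposition 5.1]).** *An $\varepsilon$-DP mechanism is $(\eta,\kappa_\eta e^\varepsilon)$-ReRo. In the setting of Corollary 5.1, it is also $(0,\gamma)$-ReRo with $\gamma=\kappa_0\big(1+(m-1)\frac{e^\varepsilon-1}{e^\varepsilon+1}\big)$.*

The bound of Balle et al., an input to the original proof, is thus a consequence of the new one.

## 6 Discussion and Future Work

A fair comparison should use the earlier argument in its most economical form. The shortest version we can extract from [5, 7, 10] drops the appeal to [1] and has three steps:

1. Apply DP to the success events and average, obtaining $a\le e^\varepsilon b$. With $b\le\kappa_\eta$, this gives the first term.
2. Apply DP to the failure events, in the opposite direction, and average, obtaining $1-b\le e^\varepsilon(1-a)$.
3. Add the two inequalities and solve for $a-b$, which gives the second term.

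This version is already short. The new proof removes its second use of privacy and the step that merges the two inequalities, at the cost of the identity $a-b=p-q$. Table 2 summarizes the routes.

| Route | Consequences of DP used | Further ingredients |
|---|---|---|
| Original proof [5] | Success and failure inequalities | Merging lemma and the bound of [1] |
| Shortened version above | Success and failure inequalities | Merging step |
| Total variation [10] | Success inequality and a total variation bound | Proof of the total variation bound |
| Trade-off functions [9] | Both branches of the trade-off curve | Conversion from DP and Jensen's inequality |
| This paper | $p\le e^\varepsilon q$ | $a-b=p-q$ |

**Table 2: Routes to Theorem 4.1. Each also uses $b\le\kappa_\eta$.**

The new inequality also retains information that steps 1 and 2 lose. Consider perfect reconstruction of a uniform bit, so that $b=1/2$, and let $\varepsilon>0$. The value $a=1-e^{-\varepsilon}/2$ satisfies both earlier inequalities, although it would give
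$$a-b=\frac{e^\varepsilon-1}{2e^\varepsilon}>\frac{e^\varepsilon-1}{2(e^\varepsilon+1)}.$$
The right-hand side is the bound of Corollary 5.1. It is attained by randomized response, which reports the bit correctly with probability $e^\varepsilon/(e^\varepsilon+1)$. Hence no rearrangement of the two earlier inequalities yields that corollary, whereas here it takes one additional line.

We do not claim that the constants of Theorem 4.1 are optimal. A natural next question is whether the same cancellation shortens proofs for attacks on several records at once.

## 7 Conclusion

The U-ReRo advantage is a difference of two probabilities that trade places when one training record is replaced. DP bounds their ratio directly. This observation proves the main theorem of [5] in full and also gives the accompanying bounds for perfect reconstruction and ReRo.

## A Appendix of Proofs

**Theorem 4.1 (restated).** *For every $\pi$, $l$, and $\eta\ge0$, an $\varepsilon$-DP mechanism is $(\eta,\gamma)$-U-ReRo with $\gamma=\min\{\kappa_\eta(e^\varepsilon-1),\frac{e^\varepsilon-1}{e^\varepsilon+1}\}$.*

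*Proof.* Fix $D_-$ and $A$. Draw $Z\sim\pi$, then $\theta\sim\mathcal M(D_Z)$, and independently $Z'\sim\pi$. Let $S_{z,z'}$ be the set of outputs that hit $z$ and miss $z'$, and put
$$p=\Pr[\theta\in S_{Z,Z'}],\qquad q=\Pr[\theta\in S_{Z',Z}].$$
The probability of hitting both records cancels in $a-b$, so $a-b=p-q$.

Apply DP for each fixed value of $(Z,Z')$, and then exchange the names of these two i.i.d. records:
$$p=\mathbb E_{Z,Z'}\Pr_{\mathcal M}[\mathcal M(D_Z)\in S_{Z,Z'}]
\le e^\varepsilon\,\mathbb E_{Z,Z'}\Pr_{\mathcal M}[\mathcal M(D_{Z'})\in S_{Z,Z'}]
=e^\varepsilon q.$$
Each of the following is a rearrangement of $p\le e^\varepsilon q$:
$$p-q\le(e^\varepsilon-1)\,q,\qquad p-q\le\frac{e^\varepsilon-1}{e^\varepsilon+1}\,(p+q).\tag{1}$$
Finally, $q\le b\le\kappa_\eta$ because $Z'$ is independent of the guess $A(\theta)$, and $p+q\le1$ because the two events are disjoint. ∎

**Corollary 5.1 (restated).** *For perfect reconstruction with $|\mathcal Z|=m<\infty$, $\varepsilon$-DP implies $a-b\le\min\{\kappa_0(e^\varepsilon-1),\ \kappa_0(m-1)\frac{e^\varepsilon-1}{e^\varepsilon+1}\}$.*

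*Proof.* The first term comes from Theorem 4.1. For the second, note that $S_{z,z}=\emptyset$ and $\kappa_0=\max_z\pi(z)$. Hence
$$p+q\le\Pr[Z\ne Z']=\sum_z\pi(z)(1-\pi(z))\le\kappa_0\sum_z(1-\pi(z))=\kappa_0(m-1).$$
Substitute this into the second inequality of (1). ∎

**Corollary 5.2 (restated).** *$\varepsilon$-DP implies $a\le\kappa_\eta e^\varepsilon$. In the setting of Corollary 5.1, it also implies $a\le\kappa_0\big(1+(m-1)\frac{e^\varepsilon-1}{e^\varepsilon+1}\big)$.*

*Proof.* Add $b\le\kappa_\eta$ to the first bound on $a-b$ in Theorem 4.1 and to the second bound in Corollary 5.1, respectively. ∎
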